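# A direct proof of scalability for multiplex networks rejecting first order disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Russo (2022) showed that a nonlinear network with a bounded delay and two layers of integral action rejects ramp disturbances without amplifying residual ones. Their conditions are that the couplings vanish on the desired solution and that the delay-free Jacobian is block diagonally dominant, with a stability margin exceeding the gain of the delayed couplings. We give a short proof of this result, with the same hypotheses and convergence rate and with a disturbance gain that is no larger. The estimate follows from the scalar mean value theorem, applied to one agent at one instant. No Halanay inequality, Dini derivative, averaged Jacobian or network-level matrix measure is used.

## 1. Introduction

A network is *scalable* when the deviation of its agents from a desired behaviour obeys a bound that does not deteriorate as agents are added. Proposition 1 of Xie and Russo (2022) gives three conditions under which a multiplex protocol achieves such a bound while rejecting ramps, despite a time-varying delay. Each condition concerns a single agent. The original proof, however, first assembles them into a property of the whole network, in four stages:

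- (a) the error dynamics is written with Jacobians averaged along a segment, and the matrix measure is moved inside the integral;
- (b) the Dini derivative of a composite norm of the error is estimated;
- (c) a lemma on composite norms, drawn from Russo et al. (2010), bounds the measure and norm of the network matrices by those of their blocks;
- (d) the generalized Halanay inequality of Wen et al. (2008) is invoked.

In this paper we use the conditions directly, on the first agent whose error reaches a suitable barrier.

**Related works.** The route (a)–(d) comes from Xie et al. (2021). Its two lemmas also underlie the later extensions to polynomial disturbances of any order (Xie and Russo, 2022b) and to heterogeneous delays (Xie and Russo, 2022c). It is the simplest earlier proof that we know of.

The ideas we combine are classical. Arguing at a first crossing time goes back to Razumikhin (1956) and is the usual way to prove the inequality of Halanay (1966). For componentwise versions of this argument, see e.g. Ngoc (2013) and the sketch in Sontag (2026, Section 8). Testing a vector differential inequality with a supporting functional appears in Volkmann (1972). The link between these functionals and matrix measures is due to Lumer (1961), and Davydov et al. (2022) develop it for contraction analysis. Choosing a level that avoids exceptional times is the device of Zygmund's monotonicity lemma (Saks, 1937, Ch. VI). The model, the conditions and the coordinates that absorb the ramp are those of Xie and Russo (2022).

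**Statement of contributions.** (i) We prove Proposition 1 of Xie and Russo (2022), for every $p$-norm and every bounded time-varying delay, with one first-crossing argument in place of (a)–(d). (ii) The proof removes a factor $\|T\|_G\ge1$ from the disturbance gain, where $T$ is the coordinate transformation in the conditions. (iii) We show that the conditions themselves bound the condition number of $T$ independently of the network size. Such a bound is needed to pass from the estimate to scalability, and the original proof leaves it implicit.

## 2. Mathematical preliminaries

Fix $p\in[1,\infty]$. We write $|\cdot|$ for the $p$-norm, $\|\cdot\|$ for the induced matrix norm, and
$$\mu(A):=\lim_{\varepsilon\to0^+}\frac{\|I+\varepsilon A\|-1}{\varepsilon}$$
for the matrix measure. Stacked column vectors are written $v=(v_1,\dots,v_N)$. For a vector with one block per agent we set $|v|_G:=\max_i|v_i|$, with induced norm $\|\cdot\|_G$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Besides elementary calculus, the proof uses two textbook facts.

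**F1.** For each vector $y$ there is a linear functional $\ell$ with $\ell(y)=|y|$ and $\ell(v)\le|v|$ for all $v$. This is the equality case of Hölder's inequality. We say that $\ell$ *supports* $y$. Since $|y|+\varepsilon\ell(Ay)=\ell((I+\varepsilon A)y)\le\|I+\varepsilon A\|\,|y|$, every such $\ell$ satisfies
$$\ell(Ay)\le\mu(A)\,|y|. \tag{1}$$

**F2.** A locally absolutely continuous real function maps Lebesgue null sets to null sets (Saks, 1937, Ch. VII).

We use F2 only to avoid the instants at which the differential equation fails, such as jumps of the disturbance. It is unnecessary when these instants are countable.

## 3. Statement of the control problem

For $i=1,\dots,N$ and $t\ge t_0$, the closed loop of Xie and Russo (2022) is
$$
\begin{aligned}
\dot x_i&=f_i(x_i,t)+H_{i,0}+r_{i,1}+\bar d_{i,0}+\bar d_{i,1}t+w_i(t),\\
\dot r_{i,1}&=H_{i,1}+r_{i,2},\\
\dot r_{i,2}&=H_{i,2},
\end{aligned}\tag{2}
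$$
where, for $k=0,1,2$,
$$H_{i,k}:=h_{i,k}\big(x(t),x_l(t),t\big)+h^{(\tau)}_{i,k}\big(x(t-\tau(t)),x_l(t-\tau(t)),t\big).$$

Here $x_i\in\mathbb R^n$ is the state of agent $i$, $x=(x_1,\dots,x_N)$, and $x_l$ is the state of the leaders, if any. The vectors $r_{i,1},r_{i,2}\in\mathbb R^n$ are the outputs of the two multiplex layers. The constant vectors $\bar d_{i,0},\bar d_{i,1}$ define the ramp, and the residual disturbance $w_i$ is piecewise continuous. The functions $f_i,h_{i,k},h_{i,k}^{(\tau)}$ are smooth, and $0\le\tau(t)\le\tau_{\max}$.

Continuous initial data are given on $J:=[t_0-\tau_{\max},t_0]$. A solution is a continuous extension of these data that is locally absolutely continuous for $t\ge t_0$ and satisfies (2) almost everywhere. Our estimates hold at all times at which the solution is defined, so they also exclude finite escape.

### 3.1 Control goal

The desired solution $x^*$ satisfies $\dot x_i^*=f_i(x_i^*,t)$ for $t\ge t_0$, and $x^*(s)=x^*(t_0)$ on $J$. The error of agent $i$ is
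$$e_i=(e_{i,0},e_{i,1},e_{i,2}):=\big(x_i-x_i^*,\;\; r_{i,1}+\bar d_{i,0}+\bar d_{i,1}t,\;\; r_{i,2}+\bar d_{i,1}\big).$$
The initial errors and the residual disturbance are measured by
$$X:=\max_i\sup_{s\in J}|e_{i,0}(s)|,\qquad R:=\max_i\sup_{s\in J}\big(|e_{i,1}(s)|+|e_{i,2}(s)|\big),\qquad W:=\max_i\sup_t|w_i(t)|.$$

**Definition 1** (Xie and Russo, 2022). System (2) is *$\mathcal L^p_\infty$-Input-to-State Scalable* if there are $\beta_1,\beta_2\in\mathcal{KL}$ and $\gamma\in\mathcal K$, independent of $N$, such that every solution satisfies
$$\max_i|x_i(t)-x_i^*(t)|\le\beta_1(X,t-t_0)+\beta_2(R,t-t_0)+\gamma(W),\qquad t\ge t_0 .$$

The ramp enters this bound only through $R$, so its effect dies out.

## 4. Technical result

Given real numbers $\alpha_{i,1},\alpha_{i,2}$, let
$$T_i:=\begin{bmatrix}I_n&\alpha_{i,1}I_n&0\\0&I_n&\alpha_{i,2}I_n\\0&0&I_n\end{bmatrix},\qquad T:=\operatorname{diag}\{T_1,\dots,T_N\},\qquad\kappa_G(T):=\|T\|_G\|T^{-1}\|_G.$$
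With $\partial_j:=\partial/\partial x_j$, define the following functions of $(x,x_l,t)$:
$$
\bar A_{ii}:=\begin{bmatrix}\partial_if_i+\partial_ih_{i,0}&I_n&0\\ \partial_ih_{i,1}&0&I_n\\ \partial_ih_{i,2}&0&0\end{bmatrix},\quad
\bar A_{ij}:=\begin{bmatrix}\partial_jh_{i,0}&0&0\\ \partial_jh_{i,1}&0&0\\ \partial_jh_{i,2}&0&0\end{bmatrix}\ (j\ne i),\quad
\bar B_{ij}:=\begin{bmatrix}\partial_jh^{(\tau)}_{i,0}&0&0\\ \partial_jh^{(\tau)}_{i,1}&0&0\\ \partial_jh^{(\tau)}_{i,2}&0&0\end{bmatrix}.
$$
We abbreviate $A_{ij}:=T_i\bar A_{ij}T_j^{-1}$ and $B_{ij}:=T_i\bar B_{ij}T_j^{-1}$.

Let $0\le\underline\sigma<\bar\sigma<\infty$. The map $\lambda\mapsto\lambda+\underline\sigma e^{\lambda\tau(t)}$ increases strictly to infinity and lies below $\bar\sigma$ at $0$. It therefore equals $\bar\sigma$ at a unique $\lambda(t)>0$. Put $\hat\lambda:=\inf_{t\ge t_0}\lambda(t)$, and let $\lambda_0$ be the root obtained with $\tau_{\max}$ in place of $\tau(t)$. By monotonicity,
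$$\hat\lambda\ge\lambda_0>0\qquad\text{and}\qquad-\bar\sigma+\underline\sigma e^{\hat\lambda\tau(t)}\le-\hat\lambda\quad\text{for all }t\ge t_0. \tag{3}$$

**Proposition 1.** *Suppose that, for all $i$ and all $t\ge t_0$:*

- **C1** $\ h_{i,k}(x^*(t),x_l(t),t)=h^{(\tau)}_{i,k}\big(x^*(t-\tau(t)),x_l(t-\tau(t)),t\big)=0$ *for $k=0,1,2$;*
- **C2** $\ \mu(A_{ii})+\sum_{j\ne i}\|A_{ij}\|\le-\bar\sigma$ *for all $x,x_l$;*
- **C3** $\ \sum_j\|B_{ij}\|\le\underline\sigma$ *for all $x,x_l$.*

*Then every solution of (2) satisfies, for $t\ge t_0$,*
$$\max_i|x_i(t)-x_i^*(t)|\le\kappa_G(T)\,e^{-\hat\lambda(t-t_0)}(X+R)+\frac{\|T^{-1}\|_G}{\bar\sigma-\underline\sigma}\,W. \tag{4}$$
*Moreover, $\kappa_G(T)\le6\bar\sigma^{-6}$. Hence, with $\bar\sigma,\underline\sigma,\tau_{\max}$ the same for all $N$, the system is $\mathcal L^p_\infty$-Input-to-State Scalable.*

**Proof.** *The error equation.* In terms of $e_i$, system (2) reads
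$$\dot e_i=\big(f_i(x_i,t)-f_i(x_i^*,t)+H_{i,0}+e_{i,1},\;\;H_{i,1}+e_{i,2},\;\;H_{i,2}\big)+\tilde w_i,$$
where $x_j=x_j^*+e_{j,0}$ and $\tilde w_i:=(w_i,0,0)$. Put $y:=Te$. Since $T_i\tilde w_i=\tilde w_i$, the equation takes the form
$$\dot y_i(t)=F_i\big(y(t),y(t-\tau(t)),t\big)+\tilde w_i(t),\qquad i=1,\dots,N, \tag{5}$$
for $t>t_0$ outside a null set $E$. By C1, $F_i(0,0,t)=0$. The Jacobians of $F_i$ with respect to the current and the delayed $y_j$ are $A_{ij}$ and $B_{ij}$.

*The estimate.* We may assume $W<\infty$. Set
$$g(s):=\|T\|_G(X+R)\,e^{-\hat\lambda(s-t_0)},\qquad\varphi(s):=|y(s)|_G-g(s),\qquad c:=\frac{W}{\bar\sigma-\underline\sigma}.$$
On $J$ we have $|e|_G\le X+R$, so $\varphi\le0$ there. Since $|x_i-x_i^*|\le\|T^{-1}\|_G|y|_G$, inequality (4) follows if $\varphi\le c$ at all times.

Suppose that $\varphi$ exceeds $c$. By continuity it takes a whole interval of values above $c$, and by F2 one of them, $\delta$, lies outside $\varphi(E)$. Let $t$ be the first time at which $\varphi(t)=\delta$, and write $\tau=\tau(t)$. Then $t>t_0$, equation (5) holds at $t$, and
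$$|y_j(s)|\le g(s)+\delta\quad\text{for all }j\text{ and }s\le t,\qquad\quad|y_i(t)|=g(t)+\delta\quad\text{for some }i. \tag{6}$$

Let $\ell$ support $y_i(t)$. By (6), the scalar function $\ell(y_i(s))-g(s)$ is at most $\delta$ for $s\le t$ and equals $\delta$ at $s=t$. Its derivative at $t$ is therefore nonnegative:
$$\ell(\dot y_i(t))\ge-\hat\lambda g(t). \tag{7}$$

Now apply the mean value theorem on $[0,1]$ to the real function $\theta\mapsto\ell\big(F_i(\theta y(t),\theta y(t-\tau),t)\big)$, which vanishes at $0$. With all Jacobians evaluated at the resulting $\theta$,
$$
\begin{aligned}
\ell(\dot y_i(t))&=\sum_j\ell\big(A_{ij}y_j(t)\big)+\sum_j\ell\big(B_{ij}y_j(t-\tau)\big)+\ell(\tilde w_i(t))\\
&\le\Big(\mu(A_{ii})+\sum_{j\ne i}\|A_{ij}\|\Big)\big(g(t)+\delta\big)+\sum_j\|B_{ij}\|\big(e^{\hat\lambda\tau}g(t)+\delta\big)+W&&\text{by (1), (6)}\\
&\le\big(-\bar\sigma+\underline\sigma e^{\hat\lambda\tau}\big)g(t)-(\bar\sigma-\underline\sigma)\delta+W&&\text{by C2, C3}\\
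&<-\hat\lambda g(t)&&\text{by (3), }\delta>c.
\end{aligned}
$$
This contradicts (7) and proves (4).

*Uniformity in $N$.* For any $z\in\mathbb R^{3n}$, take $\ell$ supporting $T_iz$. Then (1) and C2 give
$$|T_i\bar A_{ii}z|\ge-\ell(A_{ii}T_iz)\ge\bar\sigma|T_iz|.$$
Let $v\in\mathbb R^n$ be a unit vector. Since $\bar A_{ii}$ maps $(0,0,v)\mapsto(0,v,0)\mapsto(v,0,0)$, we get
$$1=|(v,0,0)|\ge\bar\sigma\,|(\alpha_{i,1}v,v,0)|\ge\bar\sigma^2\,|(0,\alpha_{i,2}v,v)|.$$
Thus $\bar\sigma\le1$ and $|\alpha_{i,1}|,|\alpha_{i,2}|\le\bar\sigma^{-2}$. The matrix $S:=T-I$ therefore has $\|S\|_G\le\bar\sigma^{-2}$. As $S^3=0$,
$$\kappa_G(T)=\|I+S\|_G\,\|I-S+S^2\|_G\le2\bar\sigma^{-2}\cdot3\bar\sigma^{-4}.$$
By (3) and (4), Definition 1 holds with $\beta_1(\rho,s)=\beta_2(\rho,s)=6\bar\sigma^{-6}\rho e^{-\lambda_0s}$ and $\gamma(\rho)=3\bar\sigma^{-4}\rho/(\bar\sigma-\underline\sigma)$. $\square$

**Remark 1.** C1–C3 are the conditions of Xie and Russo (2022), with the time arguments in C1 written out as in Xie et al. (2021). Their estimate is (4) with $\kappa_G(T)$ in place of $\|T^{-1}\|_G$ in the last term. Since $T$ fixes a nonzero vector, $\|T\|_G\ge1$, so (4) implies it. The last part of our proof has no counterpart in theirs. It is not needed for scalability if the $\alpha_{i,k}$ are assumed to be bounded uniformly in $N$.

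**Remark 2.** The saving comes from locating the crossing before estimating anything. A forward Dini derivative of $|y|_G$ must account for every agent attaining the maximum and every functional supporting its error. At a first crossing we look backward in time, and any one agent and any one functional give (7). Stages (b) and (c) then reduce to inequality (1). The quantity to be estimated is scalar, so an exact intermediate point replaces the averaging in (a). The contradiction gives the bound itself, so no differential inequality remains for (d).

## 5. Application

We evaluate (4) for the robot formation of Xie and Russo (2022, Section 5), where $n=p=2$. After feedback linearisation, $f_i=\dot x_l(t)$ and $x_i^*=x_l+o_i$ for constant offsets $o_i$. The couplings are
$$h_{i,k}=a_k(x_l+o_i-x_i),\qquad h_{i,k}^{(\tau)}=b_k\sum_{j\in\mathcal N_i}\tanh\big(0.1\,(x_j-o_j-x_i+o_i)\big),$$
with $\tanh$ acting componentwise and at most three neighbours in each $\mathcal N_i$. Their gains are $a=(1.4342,\,1.536,\,0.4937)$ and $b=(0.321,\,0.436,\,0.213)$. Condition C1 is immediate.

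Choose $\alpha_{i,1}=-0.6$ and $\alpha_{i,2}=-1.6$. Then $A_{ij}=0$ for $j\ne i$, and the symmetric part of $A_{ii}$ is, to four decimals,
$$\begin{bmatrix}-0.5126&-0.0268&0.0071\\-0.0268&-0.4476&-0.0062\\0.0071&-0.0062&-0.4740\end{bmatrix}\otimes I_2 .$$
Its largest eigenvalue is $\mu(A_{ii})$, so Gershgorin's theorem gives C2 with $\bar\sigma=0.41$.

Next, $B_{ij}=(uv^{\mathsf T})\otimes D_{ij}$, where $u=(0.0594,\,0.0952,\,0.213)$, $v=(1,\,0.6,\,0.96)$, and $D_{ij}$ is the Jacobian with respect to $x_j$ of the sum of $\tanh$ terms. Since $\sum_j\|D_{ij}\|\le0.6$ and $|u||v|<0.364$, C3 holds with $\underline\sigma=0.22$.

The Frobenius norm of the $3\times3$ factor of $T_i^{-1}$ gives $\|T^{-1}\|_G<2.62$. The coefficient of $W$ in (4) is therefore below $14$, for every formation size and every bounded delay. With the same choices, the coefficient in the original estimate is larger by the factor $\|T\|_G\ge|(0,-1.6,1)|>1.88$.

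## 6. Conclusions

Under C1–C3, the scalability estimate of Xie and Russo follows from comparing two scalar derivatives at a first crossing time. The proof covers all $p$-norms and all bounded time-varying delays, keeps the original convergence rate, and does not increase the disturbance gain. Condition C2 also bounds the coordinate transformation, so uniformity in the number of agents needs no separate assumption on $T$.
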